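\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}

\newcommand{\p}{\bm{\mu}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bA}{\bar{A}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Notation}{Notation}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Theorem}{Theorem}
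\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\emph{#1:} }{\hfill$\blacksquare$\par\smallskip}

\title{Necessary and sufficient conditions for the innovation form of LPV
state-space representations with quasi-admissible scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-square stability of the inverse system is a known sufficient condition for a
stationary autonomous stochastic LPV representation to be in innovation form. We
give a condition which is both necessary and sufficient: a growth rate, determined
by the system matrices, the range of the noise covariance and the moments of the
scheduling, must not exceed one. The noise covariance may be singular. The
scheduling may be colored, provided that it is quasi-admissible: the moment
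matrices of its products are nonsingular and factor over adjacent time windows up
to a fixed constant. Together with two rank conditions, the criterion describes the
representations of least dimension among those in innovation form. For admissible
(essentially white) scheduling, these are minimal among all representations. For
hidden Markov scheduling and nonsingular noise the criterion is an eigenvalue test.
This test is always necessary, and an example shows that it need not be sufficient
without quasi-admissibility.
\end{abstract}

\section{Introduction}
\label{sect:intro}
The output of a stochastic system does not determine its matrices, even up to a
change of basis. For linear time-invariant systems the ambiguity is removed by
working with minimal representations in innovation form \cite{LP}. Rouphael,
Petreczky and Belkoura \cite{RPB} showed, building on \cite{PV}, that this also
works for \emph{linear parameter-varying} (LPV) systems. To use this fact one has
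to recognize such representations from their matrices. The main result of
\cite{RPB} is a sufficient condition: a representation is minimal and in innovation
form if it is reachable and observable and its inverse is mean-square stable. It is
proved for admissible scheduling, which is a whiteness assumption, and for outputs
which have full rank and satisfy an additional integrability condition.

\paragraph*{\textbf{Contribution}}
We consider stationary autonomous stochastic LPV state-space representations with
affine dependence on the scheduling (\emph{asLPV-SSAs}), and we keep the notion of
innovation used in \cite{RPB}. To each system whose noise enters the output with
identity gain we attach an \emph{inversion rate} $\rho$. \emph{The main result is
that, for quasi-admissible scheduling, the system is in innovation form if and only
if $\rho\le1$} (Theorem~\ref{th:main}). Neither full rank nor the additional
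integrability condition is assumed. Quasi-admissible processes include the
admissible processes of \cite{RPB}, hidden Markov processes with a primitive chain
and nondegenerate emissions, and stable ARMA processes with bounded i.i.d.\ driving
noise and an added white noise.

For admissible scheduling, the criterion reduces to a one-parameter family of
linear matrix inequalities (Corollary~\ref{cor:adm}). It then gives a complete
description of the minimal representations in innovation form
(Theorem~\ref{th:min}). For other quasi-admissible scheduling, we describe the
representations of least dimension among those in innovation form. For hidden
Markov scheduling and nonsingular noise, $\rho$ is the spectral radius of an
explicit matrix (Theorem~\ref{th:hmm}).

Two examples mark the limits of such results. With singular noise, any test by
polynomial inequalities with rational coefficients needs a degree exponential in
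the state dimension. Without quasi-admissibility, the criterion can fail even for a
finite-valued scheduling process whose values two steps apart are independent.

\paragraph*{\textbf{Motivation for colored scheduling and singular noise}}
Scheduling variables describe operating conditions, so their successive values are
usually correlated. Such correlation changes the set of systems in innovation form,
see Example~\ref{ex:color}. Singular noise occurs whenever a model has more outputs
than noise sources. Some output combinations then reveal part of the state exactly,
and a system can be in innovation form although its formal inverse is unstable.

\paragraph*{\textbf{Related work}}
Existence and uniqueness of representations in innovation form were extended to
systems with inputs in \cite{GLSS,LSS}, for nonsingular noise. These papers do not
give a test for a given system to be in innovation form. The setting of
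\cite{PV,GLSS} also covers observed Markov switching with mode-dependent noise
covariance, whereas here the noise covariance is constant. The innovation in
\cite{Cox} is defined along a given scheduling trajectory and is a different notion.

The mathematically closest results concern outer elements of the full Fock space.
Jury, Martin and Shamovich \cite{JMS} proved that a scalar noncommutative rational
function in this space is outer if and only if the series of its inverse has radius
of convergence at least one. Square matrix polynomials were treated in \cite{AAJS}.
Square polynomial and rational matrices over operator balls were treated in
\cite{ST}, where the non-square case is left open. For admissible scheduling and
nonsingular noise, our criterion is in essence a translation of these results, and
we do not claim that special case as new. Singular noise leads to non-square
transfer functions, and colored scheduling replaces the Fock inner product by one
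which is not a tensor product. The cited results cover neither case, and we do not
use them.

For deterministic systems, the dual property is null controllability with vanishing
energy \cite{PZ,Ich}. For white multiplicative noise, a nonlinear eigenvalue problem
of the kind met in Corollary~\ref{cor:adm} was used in \cite{JNW} to study optimal
stabilization rates. Our proof borrows the shorted operators of \cite{AT}, the
resolvent argument of Perron--Frobenius theory, and the idea behind Datko's theorem
\cite{Datko} that a square summable solution can be restarted to obtain exponential
decay. Quasi-admissibility is a matrix version of the quasi-Bernoulli property of
measures \cite{BMP}. The matrix in Theorem~\ref{th:hmm} is the usual second moment
operator of jump-Markov systems, and for an observed chain that theorem is close to
the theory of maximal solutions of coupled Riccati equations \cite{CFM}.

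\paragraph*{\textbf{Outline of the paper}}
Section~\ref{sect:prelim} defines the scheduling processes and the systems.
Section~\ref{sect:known} recalls innovation form, minimality and the result of
\cite{RPB}. The main results are stated in Section~\ref{sect:main} and illustrated
in Section~\ref{sect:examp}. The proofs are in the Appendix.

\section{Preliminaries}
\label{sect:prelim}
All processes are indexed by $\mathbb{Z}$ and live on one probability space. We
write $\spr$ for the spectral radius, $\dagger$ for the Moore--Penrose inverse and
$\le$ for the positive semidefinite order. Let $\Sigma=\{1,\ldots,d\}$. We study
systems
\begin{equation}
\label{eq:sys}
\cS\left\{\begin{aligned}
&\x(t+1)=\sum_{\sigma\in\Sigma}(A_\sigma\x(t)+K_\sigma\vb(t))\p_\sigma(t),\\
&\y(t)=C\x(t)+F\vb(t),
\end{aligned}\right.
\end{equation}
with state $\x(t)\in\R^n$, scheduling $\p(t)\in\R^d$, noise $\vb$ and output $\y$.

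\begin{Notation}[Words and products]
The sets of words over $\Sigma$ of length $k$, of positive length and of arbitrary
length are $\Sigma^k$, $\Sigma^+$ and $\Sigma^*$. The empty word is $\epsilon$ and
the length of $w$ is $|w|$. For $w=\sigma_1\cdots\sigma_k$ and a process
$\mathbf{r}$, put
\begin{align*}
A_w&=A_{\sigma_k}\cdots A_{\sigma_1},\\
\p_w(t)&=\p_{\sigma_1}(t-k+1)\cdots\p_{\sigma_k}(t),\\
\z^{\mathbf{r}}_w(t)&=\mathbf{r}(t-k)\p_w(t-1),
\end{align*}
with $A_\epsilon=I$ and $\p_\epsilon=1$. We omit the normalizing constants used in
\cite{RPB}. The space $\R^{\Sigma^k}\otimes\R^{\Sigma^l}$ is identified with
$\R^{\Sigma^{k+l}}$ by concatenation of words.
\end{Notation}

\subsection{Quasi-admissible scheduling}
We always assume that each $\p_w(t)$ is square integrable and that the
\emph{moment matrices}
\[
M_k=\big(E[\p_w(t)\p_u(t)]\big)_{w,u\in\Sigma^k}
\]
do not depend on $t$.

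\begin{Definition}[Quasi-admissible scheduling]
The process $\p$ is \emph{dominated}, with constant $\kappa\ge1$, if
\begin{equation}
\label{eq:up}
M_{k+l}\le\kappa\,M_k\otimes M_l\quad\text{for all }k,l\ge0.
\end{equation}
It is \emph{quasi-admissible} if, in addition, $M_1>0$ and
\begin{equation}
\label{eq:low}
M_{k+l}\ge\kappa^{-1}M_k\otimes M_l\quad\text{for all }k,l\ge0.
\end{equation}
\end{Definition}

In the quasi-admissible case every $M_k$ is positive definite.

Let $\bth$ be a stationary Markov chain on $\{1,\ldots,q\}$ with transition matrix
$P$ and marginal probabilities $\pi_i>0$. We call $\p$ \emph{hidden Markov} if,
given $\bth$, the variables $\p(t)$ are independent and the law of $\p(t)$ depends
only on the value of $\bth(t)$. We then put
$R_i=E[\p(t)\p(t)^T\mid\bth(t)=i]$.

\begin{Lemma}[Classes of scheduling processes]
\label{lem:sched}
\mbox{}

\textbf{(a)} A process which is admissible in the sense of \cite{RPB}, with
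constants $p_\sigma>0$, has $M_k=\diag(p_1,\ldots,p_d)^{\otimes k}$. It is
quasi-admissible with $\kappa=1$.

\textbf{(b)} Every hidden Markov process is dominated. It is quasi-admissible if
$M_1>0$ and all entries of $P$ are positive. It is also quasi-admissible if all
$R_i>0$ and $P$ is primitive, i.e., some power of $P$ has positive entries.

\textbf{(c)} Let $\s(t)=\sum_{j\ge0}H_j\bm{\omega}(t-j)$, where $\bm{\omega}$ is
i.i.d.\ and bounded and $\sum_jj\|H_j\|<\infty$. Let $\bm{\nu}$ be i.i.d.\ and
independent of $\bm{\omega}$, with zero mean and covariance $N>0$. Then
$\p=[1,(\s+\bm{\nu})^T]^T$ is quasi-admissible.
\end{Lemma}

The proof is given in Appendix~\ref{app:sched}.

\subsection{Stationary LPV-SSA representations}
Put $G(\sigma w)=A_wK_\sigma$ for $\sigma\in\Sigma$ and $w\in\Sigma^*$.

\begin{Definition}[asLPV-SSA]
\label{def:sys}
Let $\p$ be dominated. The system \eqref{eq:sys} is an \emph{asLPV-SSA} if the
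following holds.

\textbf{(1)} The variables $\z^{\vb}_w(t)$, $w\in\Sigma^*$, are square integrable,
and for some $Q\ge0$,
\[
E[\z^{\vb}_w(t)\z^{\vb}_u(t)^T]=
\begin{cases}M_k(w,u)\,Q,&|w|=|u|=k,\\0,&|w|\ne|u|.\end{cases}
\]

\textbf{(2)} The matrices $\sum_{w,u\in\Sigma^k}M_k(w,u)A_wA_u^T$ tend to zero
exponentially as $k\to\infty$.

\textbf{(3)} $\x(t)=\sum_{k\ge1}\sum_{s\in\Sigma^k}G(s)\z^{\vb}_s(t)$ in mean square.
\end{Definition}

Condition (1) holds, for instance, if $\vb$ is a zero mean white noise with
covariance $Q$ which is independent of $\p$. Condition (2) is mean-square
stability, and (3) selects the stationary solution. Every asLPV-SSA in the sense of
\cite{RPB} satisfies Definition~\ref{def:sys}, see Appendix~\ref{app:sched}.

We call $\cS$ a \emph{realization} of $(\y,\p)$ of \emph{dimension} $n$. It is
\emph{minimal} if no realization of $(\y,\p)$, with any noise and any $F$, has
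smaller dimension.

\section{Innovation form and minimality: known results}
\label{sect:known}
\subsection{Deterministic representations}
\label{sect:det}
A triple $(\{A_\sigma\},\{B_\sigma\},C)$ is \emph{reachable} if the columns of the
matrices $A_wB_\sigma$ span $\R^n$. It is \emph{observable} if
$\bigcap_w\ker CA_w=\{0\}$. Words of length less than $n$ suffice in both
definitions, so these are rank conditions.

We use the following standard fact, see \cite{PTM}. Suppose that a triple is
reachable and observable, and that a second triple of dimension $n'$ has the same
Markov parameters $CA_wB_\sigma$. Then $n'\ge n$. If $n'=n$, the triples are
\emph{isomorphic}: $A'_\sigma=TA_\sigma T^{-1}$, $B'_\sigma=TB_\sigma$ and
$C'=CT^{-1}$ for a nonsingular $T$.

\subsection{Innovation form and stable invertibility}
Let $\cH^{\y}_t$ be the closed subspace of $L^2$ spanned by the components of
$\z^{\y}_w(t)$, $w\in\Sigma^+$. Let $E_l[\,\cdot\mid\cH^{\y}_t]$ be the
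componentwise orthogonal projection onto it. The \emph{innovation process} of $\y$ is
\[
\mathbf{e}(t)=\y(t)-E_l[\y(t)\mid\cH^{\y}_t].
\]

\begin{Definition}[Innovation form, \cite{RPB}]
An asLPV-SSA is \emph{in innovation form} if $F=I$ and $\vb=\mathbf{e}$.
\end{Definition}

When $F=I$, substituting $\vb=\y-C\x$ in \eqref{eq:sys} gives the inverse system,
whose state matrices are
\[
\bA_\sigma=A_\sigma-K_\sigma C.
\]

\begin{Theorem}[{\cite[Theorems 3 and 4]{RPB}}]
\label{th:old}
Let $\p$ be admissible and let $\cS$ be an asLPV-SSA in the sense of \cite{RPB} with
$F=I$. Assume that all matrices
$E[\mathbf{e}(t)\mathbf{e}(t)^T\p_\sigma(t)^2]$ are nonsingular (full rank) and
that all variables $\y(t)\p_w(t-1)$ are square integrable. If
\begin{equation}
\label{eq:old}
\spr\Big(\sum_\sigma p_\sigma\bA_\sigma\otimes\bA_\sigma\Big)<1,
\end{equation}
then $\cS$ is in innovation form. If $\cS$ is in innovation form, then it is minimal
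if and only if $(\{A_\sigma\},\{K_\sigma\},C)$ is reachable and observable.
\end{Theorem}

\section{Main results: necessary and sufficient conditions for innovation form and
minimality}
\label{sect:main}
In this section $\cS$ is an asLPV-SSA with $F=I$. Put
\[
D=(I-QQ^\dagger)C .
\]
Then $(I-QQ^\dagger)\y(t)=D\x(t)$ is the noise-free part of the output.

For $k\ge1$, let $\sA_k$ be the block row $(\bA_w)_{w\in\Sigma^k}$. Let $\sD_k$ have
block rows indexed by the words $u$ with $1\le|u|\le k$ and block columns indexed by
$w\in\Sigma^k$. Its $(u,w)$ block is $D\bA_s$ if $w=su$, and zero if $u$ is not a
suffix of $w$. For an $n\times n$ matrix $X\ge0$, put $\Phi_0(X)=X$ and
\begin{equation}
\label{eq:Phi}
\Phi_k(X)=\min_L\,(\sA_k-L\sD_k)(M_k\otimes X)(\sA_k-L\sD_k)^T .
\end{equation}
The minimum exists in the semidefinite order and is a Schur complement, see
\eqref{eq:short}.

To interpret \eqref{eq:Phi}, run the unforced inverse system for $k$ steps from an
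initial state which is independent of $\p$ and has second moment $X$. Then
$\Phi_k(X)$ is the second moment of the part of the final state which cannot be
predicted from the noise-free outputs.

\begin{Definition}[Inversion rate]
The \emph{inversion rate} of $\cS$ is
\[
\rho(\cS)=\lim_{k\to\infty}\|\Phi_k(I)\|^{1/k}.
\]
For $k\ge1$, let $\lambda_k$ be the supremum of the numbers $\lambda\ge0$ for which
$\Phi_k(X)\ge\lambda X$ has a nonzero solution $X\ge0$.
\end{Definition}

The limit exists by Lemma~\ref{lem:comp}. By taking a Schur complement,
$\Phi_k(X)\ge\lambda X$ is equivalent to the linear matrix inequality
\begin{equation}
\label{eq:lmi}
\begin{bmatrix}\sA_k\\ \sD_k\end{bmatrix}(M_k\otimes X)
\begin{bmatrix}\sA_k\\ \sD_k\end{bmatrix}^T\ge
\begin{bmatrix}\lambda X&0\\0&0\end{bmatrix}.
\end{equation}

\begin{Theorem}[Innovation form criterion]
\label{th:main}
Let $\p$ be quasi-admissible with constant $\kappa$. Let $\cS$ be an asLPV-SSA with
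$F=I$ and arbitrary noise covariance $Q\ge0$. The following are equivalent.

\textbf{(a)} $\cS$ is in innovation form.

\textbf{(b)} $\rho(\cS)\le1$.

\textbf{(c)} $\lambda_k\le\kappa$ for all $k\ge1$.

\noindent Moreover, whether or not these conditions hold,
\begin{equation}
\label{eq:sandwich}
\kappa^{-1}\lambda_k\le\rho(\cS)^k\le\kappa\lambda_k\quad\text{for all }k\ge1.
\end{equation}
\end{Theorem}

The proof occupies Appendices~\ref{app:dual} and~\ref{app:main}. For admissible
scheduling, only $k=1$ is needed.

\begin{Corollary}[Admissible scheduling]
\label{cor:adm}
Let $\p$ be admissible and $F=I$. Then
\begin{equation}
\label{eq:inf}
\rho(\cS)=\inf\,\spr\Big(\sum_\sigma p_\sigma(A_\sigma-K'_\sigma C)^{\otimes2}\Big),
\end{equation}
where the infimum is over all gains with $K'_\sigma Q=K_\sigma Q$ for every
$\sigma$. The system fails to be in innovation form if and only if there are
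$\lambda>1$ and a nonzero $Z\ge0$ such that
\begin{equation}
\label{eq:Z}
DZ=0,\qquad\sum_\sigma p_\sigma\bA_\sigma Z\bA_\sigma^T\ge\lambda Z .
\end{equation}
In particular, if $Q>0$, then $\cS$ is in innovation form if and only if
\eqref{eq:old} holds with $\le$ in place of $<$.
\end{Corollary}

The gains in \eqref{eq:inf} are those with $K'_\sigma\vb=K_\sigma\vb$ almost surely.
Since only $K_\sigma Q$ affects the trajectories, the triple relevant for minimality
is
\[
\cD_{\cS}=(\{A_\sigma\},\{K_\sigma Q\},C).
\]

\begin{Theorem}[Minimality and innovation form]
\label{th:min}
Let $\p$ be quasi-admissible, $F=I$ and $Q\ge0$. The following are equivalent.

\textbf{(a)} $\rho(\cS)\le1$, and $\cD_{\cS}$ is reachable and observable.

\textbf{(b)} $\cS$ is in innovation form and has least dimension among the
realizations of $(\y,\p)$ in innovation form.

\noindent Any two realizations of $(\y,\p)$ satisfying (b) have isomorphic triples.
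If $\kappa=1$, in particular if $\p$ is admissible, then (a) and (b) are also
equivalent to:

\textbf{(c)} $\cS$ is minimal and in innovation form.
\end{Theorem}

Corollary~\ref{cor:adm} and Theorem~\ref{th:min} are proved in
Appendix~\ref{app:min}. Together they contain Theorem~\ref{th:old}.

Next, let $\p$ be hidden Markov. Define the $qn^2\times qn^2$ matrix $\sT$ by its
blocks
\[
\sT_{ji}=P_{ij}\sum_{\sigma,\tau\in\Sigma}R_i(\sigma,\tau)\,
\bA_\sigma\otimes\bA_\tau .
\]

\begin{Theorem}[Hidden Markov scheduling]
\label{th:hmm}
Let $\p$ be hidden Markov, $F=I$ and $Q>0$. Then $\rho(\cS)=\spr(\sT)$. If $\cS$ is
in innovation form, then $\spr(\sT)\le1$. The converse holds under each of the
following assumptions.

\textbf{(i)} $\p$ is quasi-admissible.

\textbf{(ii)} Every Jordan block of $\sT$ whose eigenvalue has modulus one is of size
at most two.

\textbf{(iii)} The chain is observed, i.e., $q=d$ and $\p_\sigma(t)$ is the
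indicator of $\bth(t)=\sigma$. Here $P$ may have zero entries.
\end{Theorem}

The proof is given in Appendix~\ref{app:hmm}. Example~\ref{ex:fail} shows that
``two'' cannot be replaced by ``three'' in (ii).

\begin{Remark}[Checking the conditions]
Let $\p$ be quasi-admissible. If $\rho(\cS)>1$, a single solution of \eqref{eq:lmi}
with $\lambda>\kappa$ certifies that $\cS$ is not in innovation form. If
$\rho(\cS)<1$, then by \eqref{eq:sandwich} we have $\lambda_k\le\kappa^{-1}$ for some
$k$, and this certifies innovation form. For $\kappa>1$ and $\rho(\cS)=1$ we claim a
finite test only in the setting of Theorem~\ref{th:hmm}.
\end{Remark}

\section{Examples}
\label{sect:examp}
In all examples $A_\sigma=0$, $F=I$, and $\vb$ is a zero mean i.i.d.\ process
independent of $\p$. We write $e_i$ for the standard basis vectors and
$E_{ij}=e_ie_j^T$.

\begin{Example}[Effect of correlation]
\label{ex:color}
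Let $\s(t)\in\{1,-1\}$ be a stationary Markov chain which changes sign with
probability $1/4$. Let $\bm{\nu}$ be an independent standard Gaussian white noise,
and let $\p=[1,\s+\bm{\nu}]^T$. Take $n=1$, $C=Q=1$ and $K_1=K_2=-a$. The scheduling
is quasi-admissible by Lemma~\ref{lem:sched}(b), and
\[
\sT=\frac{a^2}{4}\begin{bmatrix}15&1\\5&3\end{bmatrix}.
\]
So the system is in innovation form exactly when
$a^2\le4/(9+\sqrt{41})\approx0.26$. For i.i.d.\ scheduling with the same marginal
law, the condition is $a^2\le1/3$.
\end{Example}

\begin{Example}[Singular noise]
\label{ex:sing}
Let $\ell_1,\ldots,\ell_m$ be distinct odd primes and put $\beta_j=(\ell_j-1)/2$.
Let $n=2m+1$, with coordinates labelled $0,1,\ldots,m,1',\ldots,m'$. The scheduling
is i.i.d. It has one component equal to $1$, for which $\bA_\sigma=0$. The other
$4m$ components are independent, with zero mean and variances $p_\sigma$. For each
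$j$, four of them have $(\bA_\sigma,p_\sigma)$ equal to
\[
(cE_{0j},1),\quad(E_{j0},2),\quad(E_{jj},1),\quad(E_{j'0},\beta_j),
\]
where $c$ is a real parameter. Let $D_0$ have the rows $(e_j-e_{j'})^T$, and take
\[
C=\begin{bmatrix}I_n\\D_0\end{bmatrix},\quad
Q=\begin{bmatrix}I_n&0\\0&0\end{bmatrix},\quad
K_\sigma=\begin{bmatrix}-\bA_\sigma&0\end{bmatrix}.
\]
Let $X>0$ be diagonal with entries $x_0,x_j,x_{j'}$, and put
$h_j=x_jx_{j'}/(x_j+x_{j'})$. By \eqref{eq:Phi1}, $\Phi_1(X)$ is diagonal, with entries
\[
c^2\textstyle\sum_jh_j,\qquad 2x_0+h_j,\qquad\beta_jx_0
\]
in the positions $0$, $j$ and $j'$. Choose $x_0=1$, $x_j=\sqrt{\ell_j}+1$ and
$x_{j'}=\beta_j$. Then $h_j=\sqrt{\ell_j}-1$, so $\Phi_1(X)$ agrees with $X$ outside
position $0$. In that position it equals $c^2/c_*^2$, where
\[
c_*=\Big(\sum_{j=1}^m(\sqrt{\ell_j}-1)\Big)^{-1/2}.
\]
Here $\kappa=1$, so $\Phi_k=\Phi_1^k$ by Lemma~\ref{lem:comp}. If $|c|\le c_*$, then
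$\Phi_1(X)\le X$ and hence $\rho(\cS)\le1$. If $|c|>c_*$, then $\Phi_2(X)>X$ and
hence $\lambda_2>1$. Thus $\cS$ is in innovation form exactly when $|c|\le c_*$.

The number $\sum_j\sqrt{\ell_j}$ has degree $2^m$ over $\mathbb{Q}$, so $c_*$ has
degree at least $2^m$. Suppose that innovation form, for systems of these
dimensions, is described by a finite Boolean combination of polynomial inequalities
with rational coefficients in $p_\sigma$ and the entries of $A_\sigma,K_\sigma,C,Q$.
One of the polynomials must restrict to a nonzero polynomial in $c$ which vanishes at
$c_*$. Its degree is therefore at least $2^{(n-1)/2}$.

For $Q>0$, degree $5n^2$ suffices. Indeed, the spectral radius of
$\sum_\sigma p_\sigma\bA_\sigma^{\otimes2}$ is an eigenvalue. It is therefore at most
one exactly when all coefficients of the polynomial
$\det((1+z)I-\sum_\sigma p_\sigma\bA_\sigma^{\otimes2})$ in $z$ are nonnegative.
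\end{Example}

\begin{Example}[Failure without quasi-admissibility]
\label{ex:fail}
Let $\U(t)$ be i.i.d.\ and uniform on the eight $2\times2$ signed permutation
matrices, and let $J=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. The
scheduling has one component equal to $1$, for which $\bA_\sigma=0$. It has four
further components, indexed by $i,j\in\{1,2\}$:
\[
\p_{(i,j)}(t)=\big(\U(t+1)J\U(t)^T\big)_{ij},\qquad\bA_{(i,j)}=E_{ij}.
\]
Take $C=Q=I_2$ and $K_\sigma=-\bA_\sigma$, so that
\[
\y(t)=\vb(t)-\U(t)J\U(t-1)^T\vb(t-1).
\]
The scheduling is hidden Markov, with the primitive chain
$\bth(t)=(\U(t),\U(t+1))$. The transition matrix of the inverse system from time
$-k$ to time $0$ is $\U(0)J^k\U(-k)^T$. Hence
\[
\Phi_k(I)=\gamma_kI,\qquad\gamma_k=\tfrac12\tr\big(J^k(J^k)^T\big)=1+k^2/2 .
\]
So $\rho(\cS)=1$, and by \eqref{eq:growth} the largest Jordan block of $\sT$ on the
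unit circle has size three. Nevertheless, $\cS$ is \emph{not} in innovation form.
This is proved at the end of Appendix~\ref{app:hmm}.
\end{Example}

\section{Conclusion}
For quasi-admissible scheduling and any noise covariance, an asLPV-SSA with $F=I$ is
in innovation form exactly when its inversion rate is at most one. In the setting of
\cite{RPB}, this determines which representations are minimal and in innovation form.
Three questions remain for colored scheduling. We have not determined which outputs
have a realization in innovation form, nor whether Theorem~\ref{th:min}(c) extends to
$\kappa>1$. For general hidden Markov scheduling, the case $\spr(\sT)=1$ is settled
only under the assumptions of Theorem~\ref{th:hmm}.

\appendix
\subsection{Technical facts on scheduling and noise}
\label{app:sched}
\begin{pf}[Proof of Lemma~\ref{lem:sched}]
(a) Let $\mathcal{F}_t$ be generated by $\{\p(s)\}_{s<t}$. Admissibility in
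\cite{RPB} includes the identities
\begin{align*}
E[\p_\sigma(t)\p_\tau(t)\mid\mathcal{F}_t]&=0\quad(\sigma\ne\tau),\\
E[\p_\tau(t-1)\p_\sigma(t)^2\mid\mathcal{F}_t]&=p_\sigma\p_\tau(t-1),
\end{align*}
and the existence of numbers $\alpha_\tau$ with $\sum_\tau\alpha_\tau\p_\tau=1$.
Multiply the second identity by $\alpha_\tau$ and sum over $\tau$. This gives
\begin{equation}
\label{eq:cond}
E[\p(t)\p(t)^T\mid\mathcal{F}_t]=\diag(p_1,\ldots,p_d),
\end{equation}
and the formula for $M_k$ follows by successive conditioning.

(b) We have $M_k=E[R_{\bth(1)}\otimes\cdots\otimes R_{\bth(k)}]$. Let $M_k^{\to i}$ and
$M_k^{j\to}$ be this expectation restricted to the events $\bth(k)=i$ and
$\bth(1)=j$, respectively. For $k,l\ge1$, the Markov property gives
\[
M_{k+l}=\sum_{i,j}\frac{P_{ij}}{\pi_j}\,M_k^{\to i}\otimes M_l^{j\to}.
\]
All terms are positive semidefinite. This proves \eqref{eq:up}, and also
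\eqref{eq:low} if all $P_{ij}>0$.

Now let all $R_i>0$ and let $P^{h+1}$ have positive entries. Write $\asymp$ for
two-sided semidefinite bounds with constants independent of $k$ and $l$. Replacing at
most $h$ factors $R_{\bth(t)}$ by $I$ preserves an expectation up to $\asymp$. For
$l\le h$ this gives $M_{k+l}\asymp M_k\otimes I\asymp M_k\otimes M_l$. For $l>h$,
replace the factors at times $k+1,\ldots,k+h$ and repeat the preceding argument with
$P^{h+1}$. We obtain
$M_{k+l}\asymp M_k\otimes I\otimes M_{l-h}\asymp M_k\otimes M_l$.

(c) Here $M_k=E[R(\s(1))\otimes\cdots\otimes R(\s(k))]$, where
\[
R(s)=\begin{bmatrix}1&s^T\\s&ss^T+N\end{bmatrix}>0 .
\]
On a ball containing the values of $\s$, the function $R$ is Lipschitz and uniformly
positive definite. Hence $R(s)\le e^{b|s-s'|}R(s')$ there, for some $b$. Define
$\s'(t)$, $t\ge1$, by replacing $\{\bm{\omega}(\tau)\}_{\tau\le0}$ with an independent
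copy. Then $\{\s'(t)\}_{t\ge1}$ has the law of $\{\s(t)\}_{t\ge1}$, it is independent
of $\{\s(t)\}_{t\le0}$, and
\[
\sum_{t\ge1}|\s(t)-\s'(t)|\le2\|\bm{\omega}\|_\infty\sum_jj\|H_j\|=:\Delta .
\]
Compute $M_{k+l}$ on the times $-k+1,\ldots,l$ and replace $\s$ by $\s'$ at the
positive times. This gives \eqref{eq:up} and \eqref{eq:low} with $\kappa=e^{b\Delta}$.
\end{pf}

We next check that the systems of \cite{RPB} satisfy Definition~\ref{def:sys}. Their
noise has constant covariance $Q$, the $\z^{\vb}_s(t)$ are square integrable, and
$E[\z^{\vb}_s(t)\vb(t)^T]=0$ for $s\in\Sigma^+$. Moreover, $\{\vb(s)\}_{s\le t}$ is
conditionally independent of $\{\p(s)\}_{s\ge t}$ given $\mathcal{F}_t$. So
\eqref{eq:cond} stays true if $\{\vb(s)\}_{s\le t}$ is added to $\mathcal{F}_t$. For
$|u|=|u'|=k$ and $s\in\Sigma^*$, conditioning $k$ times yields
\[
E[\z^{\vb}_{su}(t)\z^{\vb}_{u'}(t)^T]=M_k(u,u')E[\z^{\vb}_s(t-k)\vb(t-k)^T].
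\]
This is condition (1). Condition (2) follows from the stability of
$\sum_\sigma p_\sigma A_\sigma\otimes A_\sigma$, which \cite{RPB} requires. Condition
(3) is \cite[Lemma 2]{PV}, as quoted in \cite{RPB}.

\subsection{A dual description of the innovation form}
\label{app:dual}
In this subsection $\p$ is only assumed to be dominated. For $f:\Sigma^*\to\R^n$, let
$f_k$ be the column formed by $f(w)$, $w\in\Sigma^k$. For finitely supported $f$ and
arbitrary $\varphi:\Sigma^*\to\R^n$, put
\[
\|f\|^2=\sum_kf_k^T(M_k\otimes I)f_k,\qquad
\langle f,\varphi\rangle=\sum_kf_k^T\varphi_k .
\]
Let $|\varphi_k|_*^2=\varphi_k^T(M_k^\dagger\otimes I)\varphi_k$ if
$\varphi_k\in\im(M_k\otimes I)$, and $|\varphi_k|_*=\infty$ otherwise. Put
$\|\varphi\|_*^2=\sum_k|\varphi_k|_*^2$. Then $\|\varphi\|_*$ is the least constant $b$
such that $|\langle f,\varphi\rangle|\le b\|f\|$ for all finitely supported $f$. The
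same holds for $|\varphi_k|_*$ and $f$ supported in $\Sigma^k$.

\begin{Lemma}
\label{lem:bessel}
For every asLPV-SSA and every $u\in\Sigma^*$,
\begin{equation}
\label{eq:zx}
\z^{\x}_u(t)=\sum_{j\ge1}\sum_{s\in\Sigma^j}G(s)\z^{\vb}_{su}(t)
\end{equation}
in mean square. There is a constant $b$ such that, for all finitely supported $f$,
\[
\Big\|\sum_uf(u)^T\z^{\x}_u(t)\Big\|_{L^2}\le b\|f\| .
\]
\end{Lemma}

\begin{pf}
Let $\Xi_j=\sum_{s,s'\in\Sigma^j}M_j(s,s')G(s)QG(s')^T$. Since
$M_j\le\kappa M_1\otimes M_{j-1}$, we have
\[
\Xi_j\le\kappa\|\Xi_1\|\sum_{w,u\in\Sigma^{j-1}}M_{j-1}(w,u)A_wA_u^T .
\]
So $\|\Xi_j\|$ decays exponentially. For fixed $j$, consider
$\sum_u\sum_{s\in\Sigma^j}f(u)^TG(s)\z^{\vb}_{su}(t)$. The contributions of different
lengths $|u|=k$ are orthogonal. By \eqref{eq:up}, the squared $L^2$ norm is at most
\[
\kappa\sum_kf_k^T(M_k\otimes\Xi_j)f_k\le\kappa\|\Xi_j\|\,\|f\|^2 .
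\]
Hence the series in \eqref{eq:zx} converges in $L^2$. By Definition~\ref{def:sys}(3)
it converges in probability to $\z^{\x}_u(t)$. The bound holds with
$b=\sum_j(\kappa\|\Xi_j\|)^{1/2}$.
\end{pf}

For the rest of this subsection let $F=I$.

\begin{Definition}[Witness]
A \emph{witness} is a map $\varphi:\Sigma^*\to\R^n$ with $\|\varphi\|_*<\infty$ such
that
\begin{align}
\varphi(w)&=\textstyle\sum_\sigma\bA_\sigma\varphi(\sigma w),&&w\in\Sigma^*,
\label{eq:rec}\\
D\varphi(w)&=0,&&w\in\Sigma^+.\label{eq:constr}
\end{align}
\end{Definition}

Witnesses form a vector space. Iterating \eqref{eq:rec} gives
$\varphi(u)=\sum_{s\in\Sigma^j}\bA_s\varphi(su)$, and therefore
\begin{equation}
\label{eq:level}
\sA_k\varphi_k=\varphi(\epsilon),\qquad\sD_k\varphi_k=0 .
\end{equation}
If $\varphi$ is a witness and $u\in\Sigma^*$, then the \emph{shift}
$w\mapsto\varphi(wu)$ is a witness too. Only the finiteness of its norm needs
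checking. Given $f$, define $f^u(wu)=f(w)$, and let $f^u$ vanish on all other words.
Then $\|f^u\|^2\le\kappa M_{|u|}(u,u)\|f\|^2$ by \eqref{eq:up}, which gives the claim.

\begin{Lemma}
\label{lem:dual}
The following are equivalent: (i) $\cS$ is in innovation form; (ii) the only witness
is zero; (iii) for all $t$, the components of $\x(t)$ belong to $\cH^{\y}_t$.
\end{Lemma}

\begin{pf}
(ii)$\Rightarrow$(iii). Let $\bet\in L^2$ be orthogonal to $\cH^{\y}_t$, and put
$\varphi(w)=E[\z^{\x}_w(t)\bet]$. By Lemma~\ref{lem:bessel}, $\|\varphi\|_*<\infty$.
The system equations give
\begin{align*}
\z^{\x}_w(t)&=\textstyle\sum_\sigma\big(\bA_\sigma\z^{\x}_{\sigma w}(t)
+K_\sigma\z^{\y}_{\sigma w}(t)\big),\\
D\z^{\x}_w(t)&=(I-QQ^\dagger)\z^{\y}_w(t).
\end{align*}
So $\varphi$ is a witness. Hence $E[\x(t)\bet]=\varphi(\epsilon)=0$, and (iii) follows.

(iii)$\Rightarrow$(i). By \eqref{eq:zx} and Definition~\ref{def:sys}(1), $\vb(t)$ is
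orthogonal to $\cH^{\y}_t$. Thus $E_l[\y(t)\mid\cH^{\y}_t]=C\x(t)$.

(i)$\Rightarrow$(ii). Let $\varphi$ be a witness. Let $\mathbf{Z}_k$ be the column
formed by $\z^{\vb}_w(t)$, $w\in\Sigma^k$. Its second moment is $M_k\otimes Q$. Define
\begin{equation}
\label{eq:eta}
\bet=-\sum_{k\ge1}\varphi_k^T(M_k^\dagger\otimes C^TQ^\dagger)\mathbf{Z}_k .
\end{equation}
The terms are orthogonal, with squared norms at most
$\|C^TQ^\dagger C\|\,|\varphi_k|_*^2$, so $\bet\in L^2$. From
$\varphi_k\in\im(M_k\otimes I)$ and \eqref{eq:constr} we get
\begin{equation}
\label{eq:veta}
E[\z^{\vb}_w(t)\bet]=-C\varphi(w),\qquad w\in\Sigma^+ .
\end{equation}
Insert $\bA_\sigma=A_\sigma-K_\sigma C$ and \eqref{eq:veta} in \eqref{eq:rec}, and
iterate $j$ times:
\[
\varphi(u)=\sum_{|s|=j}A_s\varphi(su)+\sum_{1\le|s|\le j}G(s)E[\z^{\vb}_{su}(t)\bet].
\]
The inner product of the first sum with $a\in\R^n$ is the pairing of a shift of
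$\varphi$ with the map $f(s)=A_s^Ta$, $s\in\Sigma^j$. By
Definition~\ref{def:sys}(2), $\|f\|\to0$ as $j\to\infty$. So \eqref{eq:zx} gives
$\varphi(u)=E[\z^{\x}_u(t)\bet]$ for all $u$. Together with \eqref{eq:veta}, this shows
that $\bet$ is orthogonal to $\cH^{\y}_t$.

By (i), the components of $C\x(t)$ belong to $\cH^{\y}_t$, so $C\varphi(\epsilon)=0$.
This holds for every witness, in particular for all shifts of $\varphi$. Thus
$C\varphi(w)=0$ for all $w$. Then $\bet=0$ by \eqref{eq:eta}, and hence $\varphi=0$.
\end{pf}

\begin{Lemma}
\label{lem:expand}
If $\cS$ is not in innovation form, then there are a nonzero orthogonal projector $X$
and numbers $\delta_k>0$ such that $\sum_k\delta_k<\infty$ and
\[
X\le\delta_k\Phi_k(X)\quad\text{for all }k\ge1 .
\]
\end{Lemma}

\begin{pf}
Let $\cW$ be the space of the values $\varphi(\epsilon)$ of all witnesses. Since
shifts of witnesses are witnesses, $\cW$ contains every value of every witness. By
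Lemma~\ref{lem:dual}, $\cW\ne\{0\}$. Let $X$ be the orthogonal projector onto $\cW$.
Choose an orthonormal basis $\{\xi_i\}$ of $\cW$ and witnesses $\varphi^i$ with
$\varphi^i(\epsilon)=\xi_i$.

We have $(I\otimes X)\varphi^i_k=\varphi^i_k$. So by \eqref{eq:level}, for all
$a\in\R^n$ and all $L$,
\[
a^T\xi_i=a^T(\sA_k-L\sD_k)(I\otimes X)\varphi^i_k .
\]
Take the minimizing $L$ in \eqref{eq:Phi}. Since $X^2=X$, the Cauchy--Schwarz
inequality gives $(a^T\xi_i)^2\le|\varphi^i_k|_*^2\,a^T\Phi_k(X)a$. Summing over $i$
proves the inequality with $\delta_k=\sum_i|\varphi^i_k|_*^2$. These numbers are
summable by the definition of a witness, and positive since $X\ne0$.
\end{pf}

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}
Let $Y=M_k^{1/2}\otimes X^{1/2}$, and let $\Pi$ be the orthogonal projector onto
$\ker(\sD_kY)$. In the decomposition
\[
(\sA_k-L\sD_k)Y=\sA_kY\Pi+\big(\sA_kY(I-\Pi)-L\sD_kY\big),
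\]
the two terms have orthogonal row spaces, and the second vanishes for
$L=\sA_kY(\sD_kY)^\dagger$. So this $L$ attains the minimum in \eqref{eq:Phi}, and
\begin{equation}
\label{eq:short}
\begin{gathered}
\Phi_k(X)=\sA_kY\Pi Y\sA_k^T,\\
(\sA_k-L\sD_k)(M_k\otimes X)\sD_k^T=0 .
\end{gathered}
\end{equation}
By \eqref{eq:Phi}, $\Phi_k$ is monotone and positively homogeneous. It is also
superadditive: $\Phi_k(X+X')\ge\Phi_k(X)+\Phi_k(X')$.

\begin{Lemma}
\label{lem:comp}
If $\p$ is dominated, then $\Phi_{k+l}(X)\le\kappa\Phi_l(\Phi_k(X))$, the limit
$\rho=\rho(\cS)$ exists, and $\rho^k\le\kappa\|\Phi_k(I)\|$. If $\p$ is
quasi-admissible, then also $\Phi_{k+l}(X)\ge\kappa^{-1}\Phi_l(\Phi_k(X))$.
\end{Lemma}

\begin{pf}
Let $k,l\ge1$. We claim that replacing $M_{k+l}$ by $M_k\otimes M_l$ in the definition
of $\Phi_{k+l}(X)$ produces exactly $\Phi_l(\Phi_k(X))$. The two inequalities then
follow from \eqref{eq:up} and \eqref{eq:low}.

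Let $\zeta=(\zeta(su))_{s\in\Sigma^k,u\in\Sigma^l}$ be a zero mean random vector with
covariance $M_k\otimes M_l\otimes X$. The modified minimum is the error covariance of
the linear least squares estimate of $\sA_{k+l}\zeta$ from $\sD_{k+l}\zeta$. Put
$\zeta^u=(\zeta(su))_{s\in\Sigma^k}$ and $\chi(u)=\sA_k\zeta^u$. Then
$\sA_{k+l}\zeta=\sA_l\chi$. The entries of $\sD_{k+l}\zeta$ are those of $\sD_l\chi$
together with those of $\sD_k\zeta^u$, $u\in\Sigma^l$.

With $L$ as in \eqref{eq:short}, put $\tilde\chi(u)=\chi(u)-L\sD_k\zeta^u$. We have
$E[\zeta^u(\zeta^{u'})^T]=M_l(u,u')\,M_k\otimes X$. So $\tilde\chi$ is uncorrelated
with every $\sD_k\zeta^{u'}$ and has covariance $M_l\otimes\Phi_k(X)$. The estimation
error is therefore that of $\sA_l\tilde\chi$ from $\sD_l\tilde\chi$. Its covariance is
$\Phi_l(\Phi_k(X))$, as claimed.

The upper inequality shows that $\kappa\|\Phi_k(I)\|$ is submultiplicative in $k$. The
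remaining assertions follow from Fekete's lemma.
\end{pf}

\begin{Lemma}
\label{lem:build}
Let $\p$ be quasi-admissible. If $\lambda_k>\kappa$ for some $k$, then there is a
nonzero witness.
\end{Lemma}

\begin{pf}
Choose $\lambda>\kappa$ and a nonzero $X\ge0$ with $\Phi_k(X)\ge\lambda X$, and put
$B=X^{1/2}$. By \eqref{eq:short},
$\lambda BB^T\le(\sA_kY\Pi)(\sA_kY\Pi)^T$. Hence $\sqrt{\lambda}B=\sA_kY\Pi T$ for a
matrix $T$ with $\|T\|\le1$. Let $V=\lambda^{-1/2}(M_k^{1/2}\otimes I)\Pi T$. This is a
column of $n\times n$ blocks $V_w$, $w\in\Sigma^k$, and
\begin{gather}
\sA_k(I\otimes B)V=B,\qquad\sD_k(I\otimes B)V=0,\label{eq:V1}\\
V^T(M_k^{-1}\otimes I)V\le\lambda^{-1}I .\label{eq:V2}
\end{gather}
Choose $a$ with $Ba\ne0$. For $j\ge0$ and $w_1,\ldots,w_j\in\Sigma^k$, define
\[
\varphi(w_j\cdots w_1)=BV_{w_j}\cdots V_{w_1}a .
\]
On the lengths strictly between $jk$ and $(j+1)k$, define $\varphi$ by
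\eqref{eq:rec}, descending from length $(j+1)k$. The first identity in \eqref{eq:V1}
shows that \eqref{eq:rec} also holds on words of length $jk$. The second gives
\eqref{eq:constr} for the lengths $jk+1,\ldots,(j+1)k$.

It remains to bound the norm. By \eqref{eq:low},
$M_{jk}^{-1}\le\kappa^j(M_k^{-1})^{\otimes j}$. Applying \eqref{eq:V2} $j$ times gives
\[
|\varphi_{jk}|_*^2\le(\kappa/\lambda)^j\|B\|^2|a|^2 .
\]
To treat the other lengths, let $f$ be supported in $\Sigma^i$ and put
$f'(\sigma w)=\bA_\sigma^Tf(w)$. Then
$\langle f,\varphi\rangle=\langle f',\varphi\rangle$ by \eqref{eq:rec}. By
\eqref{eq:up}, $\|f'\|\le b\|f\|$, where
$b^2=\kappa\|\sA_1(M_1\otimes I)\sA_1^T\|$. Hence
$|\varphi_i|_*\le b|\varphi_{i+1}|_*$ for all $i$. Since $\kappa<\lambda$, it follows
that $\|\varphi\|_*<\infty$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:main}]
If (c) fails, then (a) fails by Lemmas~\ref{lem:build} and~\ref{lem:dual}. If (a)
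fails, then $\lambda_k\ge1/\delta_k\to\infty$ by Lemma~\ref{lem:expand}, so (c) fails.
The equivalence of (b) and (c) follows from \eqref{eq:sandwich}, which we now prove.

Suppose that $\Phi_k(X)\ge\lambda X$ with $X\ge0$ and $\|X\|=1$. By
Lemma~\ref{lem:comp},
\[
\Phi_{jk}(I)\ge\Phi_{jk}(X)\ge(\lambda/\kappa)^jX
\]
for all $j$. Hence $\rho^k\ge\lambda/\kappa$, which is the left inequality.

For the right inequality we may assume $\rho>0$. For $r>\rho$, put
$X_r=\sum_{j\ge0}r^{-j}\Phi_j(I)$. By Lemma~\ref{lem:comp},
$\tr X_r\ge\kappa^{-1}\sum_j(\rho/r)^j$, so $\tr X_r\to\infty$ as $r\downarrow\rho$.
Monotonicity, superadditivity and Lemma~\ref{lem:comp} give
\begin{align*}
\Phi_k(X_r)&\ge\sum_{j\ge0}r^{-j}\Phi_k(\Phi_j(I))\\
&\ge\kappa^{-1}r^k\Big(X_r-\sum_{j<k}r^{-j}\Phi_j(I)\Big).
\end{align*}
For each fixed $L$, the same lower bound holds for
$(\sA_k-L\sD_k)(M_k\otimes X_r)(\sA_k-L\sD_k)^T$. Divide by $\tr X_r$ and let
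$r\downarrow\rho$ along a sequence on which $X_r/\tr X_r$ converges. The limit $X$ is
positive semidefinite, has trace one and does not depend on $L$. Minimizing over $L$
gives $\Phi_k(X)\ge\kappa^{-1}\rho^kX$. Thus $\rho^k\le\kappa\lambda_k$.
\end{pf}

\subsection{Proofs of Corollary~\ref{cor:adm} and Theorem~\ref{th:min}}
\label{app:min}
We recall two standard facts about linear maps of the form
$\cL(X)_j=\sum_{i,\nu}B_{ji\nu}X_iB_{ji\nu}^T$ on finite tuples of square matrices.

\textbf{(F1)} If all $X_i>0$, then $\|\cL^k(X)\|$ and $\|\cL^k\|$ are bounded by
constant multiples of each other, uniformly in $k$. This follows from monotonicity and
the Cauchy--Schwarz inequality. In particular, $\cL(X)\le rX$ implies $\spr(\cL)\le r$
for such $X$.

\textbf{(F2)} There is a nonzero tuple $X\ge0$ with $\cL(X)=\spr(\cL)X$. This is the
Perron--Frobenius theorem for cones \cite[Chapter 1]{BP}, applied on symmetric tuples,
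where by (F1) the spectral radius is the same.

Also, by iteration, $\cL(X)\ge\lambda X$ with a nonzero $X\ge0$ and $\lambda\ge0$
implies $\spr(\cL)\ge\lambda$.

\begin{pf}[Proof of Corollary~\ref{cor:adm}]
Here $\kappa=1$, so $\rho=\lambda_1$ by \eqref{eq:sandwich}. We have
$\sD_1=I\otimes D$. Thus $\Phi_1(X)=\min_L\cL_L(X)$, where
\[
\cL_L(X)=\sum_\sigma p_\sigma(\bA_\sigma-L_\sigma D)X(\bA_\sigma-L_\sigma D)^T .
\]
Formula \eqref{eq:short} becomes
\begin{equation}
\label{eq:Phi1}
\begin{gathered}
\Phi_1(X)=\textstyle\sum_\sigma p_\sigma\bA_\sigma Z\bA_\sigma^T,\\
Z=X-XD^T(DXD^T)^\dagger DX ,
\end{gathered}
\end{equation}
with $0\le Z\le X$ and $DZ=0$. If $\Phi_1(X)\ge\lambda X$ with $\lambda>1$ and $X\ne0$,
then this $Z$ is nonzero and satisfies \eqref{eq:Z}. Conversely, \eqref{eq:Z} implies
$\Phi_1(Z)\ge\lambda Z$. By Theorem~\ref{th:main}, this proves the assertion about
\eqref{eq:Z}.

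The gains in \eqref{eq:inf} are $K'_\sigma=K_\sigma+L_\sigma(I-QQ^\dagger)$. So the
infimum equals $\inf_L\spr(\cL_L)$. It is at least $\lambda_1$, since
$\cL_L(X)\ge\Phi_1(X)$.

For the reverse inequality, let $r>\lambda_1$. Put $X_0=I$ and
$X_{j+1}=I+r^{-1}\Phi_1(X_j)$. This sequence is increasing, so
$X_j\le I+r^{-1}\cL_L(X_j)$ for every $L$. If it were unbounded, a limit point $X$ of
$X_j/\tr X_j$ would satisfy $\Phi_1(X)\ge rX$, contradicting $r>\lambda_1$. So it
converges, and $X_{j+1}-X_j\le I$ for some $j$. For this $j$ and the minimizing $L$ we
get $\cL_L(X_j)=\Phi_1(X_j)\le rX_j$. By (F1), $\spr(\cL_L)\le r$. This proves
\eqref{eq:inf}. If $Q>0$, the only gain in \eqref{eq:inf} is $K'=K$, which gives the
last assertion.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:min}]
(b)$\Rightarrow$(a). By Theorem~\ref{th:main}, $\rho(\cS)\le1$. Replace $K_\sigma$ by
$K_\sigma QQ^\dagger$. This changes neither the trajectories nor $\cD_{\cS}$. The
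reachable subspace of $\cD_{\cS}$ now contains $\im K_\sigma$ and, almost surely,
$\x(t)$. Restrict the system to this subspace and factor out its unobservable part.

The reduced system has the same noise and output, and its state is a linear image of
$\x$. In a suitable basis the matrices $A_\sigma$ are block triangular, with the
reduced matrices as diagonal blocks, so stability is preserved. The reduced system is
thus a realization in innovation form, and it belongs to the class of \cite{RPB} if
$\cS$ does. By (b) its dimension is $n$. Hence $\cD_{\cS}$ is reachable and observable.

(a)$\Rightarrow$(b). By Theorem~\ref{th:main}, $\cS$ is in innovation form. Let $\cS'$
be another realization of $(\y,\p)$ in innovation form. Both have the noise
$\mathbf{e}$, so $C\x=C'\x'$. Since all $M_k>0$, conditions (1) and (3) of
Definition~\ref{def:sys} give $CG(s)Q=C'G'(s)Q$ for all $s\in\Sigma^+$. So $\cD_{\cS}$
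and $\cD_{\cS'}$ have the same Markov parameters. The fact recalled in
Section~\ref{sect:det} now gives (b) and the statement about isomorphism.

Clearly (c) implies (b). Finally, assume (a) and $\kappa=1$. Let $\cS'$ be any
realization of $(\y,\p)$, of dimension $n'$. By \eqref{eq:zx},
\[
\y(t)-\sum_{u\in\Sigma^k}C'A'_u\z^{\x'}_u(t)
\]
is a linear combination of the variables $\z^{\vb'}_s(t)$ with $|s|\le k$. It is
therefore orthogonal to $\z^{\y}_{wu'}(t)$ for $w\in\Sigma^+$ and $u'\in\Sigma^k$.
Since $M_{j+k}=M_j\otimes M_k$, the expansion \eqref{eq:zx} also gives
\[
E[\z^{\x'}_u(t)\z^{\y}_{wu'}(t)^T]=M_k(u,u')E[\x'(t)\z^{\y}_w(t)^T].
\]
Consequently, for $u\in\Sigma^k$,
\begin{align*}
H(u,w)&:=\sum_{u'\in\Sigma^k}(M_k^{-1})(u,u')\,E[\y(t)\z^{\y}_{wu'}(t)^T]\\
&=C'A'_u\,E[\x'(t)\z^{\y}_w(t)^T].
\end{align*}
The block matrix $H$, indexed by $\Sigma^*\times\Sigma^+$, depends only on $(\y,\p)$.
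The last line shows that its rank is at most $n'$.

Apply the same factorization to $\cS$. The left factor has rank $n$ by observability.
Suppose that $a^TE[\x(t)\z^{\y}_w(t)^T]=0$ for all $w\in\Sigma^+$. Then $a^T\x(t)=0$ by
Lemma~\ref{lem:dual}(iii). Hence $a^TG(s)Q=0$ for all $s$, and $a=0$ by reachability.
So the right factor has rank $n$ as well. Thus $H$ has rank $n$, and $n\le n'$.
\end{pf}

\subsection{Proofs for hidden Markov scheduling}
\label{app:hmm}
Write $\bA(t)=\sum_\sigma\bA_\sigma\p_\sigma(t)$. Given square integrable random
vectors $\g_0,\g_1,\ldots$ in $\R^n$, define
\begin{equation}
\label{eq:g}
\varphi(w)=E[\p_w(-1)\g_{|w|}].
\end{equation}
For $f$ supported in $\Sigma^k$ we have $E|\sum_wf(w)\p_w(-1)|^2=\|f\|^2$. So the
Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:gnorm}
|\varphi_k|_*^2\le E|\g_k|^2 .
\end{equation}

\begin{pf}[Proof of Theorem~\ref{th:hmm}]
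The matrix $\sT$ represents the map
\[
\cL(X)_j=\sum_iP_{ij}\sum_{\sigma,\tau}R_i(\sigma,\tau)\bA_\sigma X_i\bA_\tau^T .
\]
Since $R_i\ge0$, facts (F1) and (F2) apply to $\cL$. As $Q>0$, we have $D=0$. So
$\Phi_k(I)=E[\bm{\Gamma}\bm{\Gamma}^T]$ with $\bm{\Gamma}=\bA(k-1)\cdots\bA(0)$. By
induction, the part of this expectation on the event $\bth(k)=j$ is the $j$th
component of $\cL^k((\pi_iI)_i)$. By (F1), there is $b>0$ such that
\begin{equation}
\label{eq:growth}
b^{-1}\|\sT^k\|\le\|\Phi_k(I)\|\le b\|\sT^k\|\quad\text{for all }k .
\end{equation}
Hence $\rho(\cS)=\spr(\sT)$. Denote this number by $r$.

\emph{Necessity.} Suppose that $r>1$. By (F2), choose a nonzero $X\ge0$ with
$\cL(X)=rX$, and put $\mathbf{Y}_k=X_{\bth(-k)}/\pi_{\bth(-k)}$. Let $\mathcal{G}_k$ be
generated by $\{\bth(t),\p(t)\}_{t\ge-k}$. The reversed chain moves from $j$ to $i$ with
probability $\pi_iP_{ij}/\pi_j$. Therefore
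\[
E[\bA(-k-1)\mathbf{Y}_{k+1}\bA(-k-1)^T\mid\mathcal{G}_k]=r\mathbf{Y}_k .
\]
Choose $a$ with $\sum_iX_ia\ne0$, and define
\[
\g_0=\mathbf{Y}_0a,\qquad
\g_{k+1}=r^{-1}\mathbf{Y}_{k+1}\bA(-k-1)^T\mathbf{Y}_k^\dagger\g_k .
\]
Then $\g_k$ is $\mathcal{G}_k$-measurable and lies in $\im\mathbf{Y}_k$. It follows that
\begin{align*}
E[\bA(-k-1)\g_{k+1}\mid\mathcal{G}_k]&=\g_k,\\
E[\g_{k+1}^T\mathbf{Y}_{k+1}^\dagger\g_{k+1}\mid\mathcal{G}_k]
&=r^{-1}\g_k^T\mathbf{Y}_k^\dagger\g_k .
\end{align*}
By the first identity, the map \eqref{eq:g} satisfies \eqref{eq:rec}. By the second,
$E|\g_k|^2=O(r^{-k})$, so $\|\varphi\|_*<\infty$ by \eqref{eq:gnorm}. Finally,
$\varphi(\epsilon)=\sum_iX_ia\ne0$. By Lemma~\ref{lem:dual}, $\cS$ is not in innovation
form.

\emph{Sufficiency.} Case (i) is Theorem~\ref{th:main}. In the other cases, assume that
$r\le1$ and that $\cS$ is not in innovation form.

In case (ii), $\|\Phi_k(I)\|=O(k)$ by \eqref{eq:growth}. Lemma~\ref{lem:expand} gives
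$\delta_k\|\Phi_k(I)\|\ge1$, which contradicts $\sum_k\delta_k<\infty$.

In case (iii), $M_k$ is diagonal, and its entry $\pi(w)$ is the probability of the word
$w$. Let $\cW_\sigma$ be the space of the values $\varphi(\sigma)$ of all witnesses, and
let $\Pi_\sigma$ be the orthogonal projector onto it. Some witness has
$\varphi(\epsilon)\ne0$, so some $\cW_\sigma$ is nonzero.

Every witness satisfies $\varphi(\sigma u)\in\cW_\sigma$. To see this, put
$\varphi'(w\sigma)=\varphi(w\sigma u)$ and
$\varphi'(\epsilon)=\bA_\sigma\varphi(\sigma u)$, and let $\varphi'$ vanish on the words
which end in another letter. This map satisfies \eqref{eq:rec}. Its norm is finite
because $\pi(w\sigma u)\le\pi(w\sigma)$. So $\varphi'$ is a witness with
$\varphi'(\sigma)=\varphi(\sigma u)$.

Let $w_1$ denote the first letter of $w$, and put $X=(\pi_\sigma\Pi_\sigma)_\sigma$. For
$k\ge1$ we now have
\begin{align*}
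\varphi(\sigma)&=\sum_{w\in\Sigma^k}\bA_w\Pi_{w_1}\varphi(w\sigma),\\
\cL^k(X)_\sigma&=\sum_{w\in\Sigma^k}\pi(w\sigma)\bA_w\Pi_{w_1}\bA_w^T .
\end{align*}
By the Cauchy--Schwarz inequality,
$(a^T\varphi(\sigma))^2\le|\varphi_{k+1}|_*^2\,a^T\cL^k(X)_\sigma a$ for all $a$. Sum
this over witnesses whose values $\varphi(\sigma)$ form an orthonormal basis of
$\cW_\sigma$. For large $k$ we obtain
$X_\sigma\le\Pi_\sigma\le\frac12\cL^k(X)_\sigma$ for all $\sigma$. Hence $r^k\ge2$, a
contradiction.
\end{pf}

\begin{pf}[Proof of the claim in Example~\ref{ex:fail}]
In \eqref{eq:g}, take
\[
\g_k=\gamma_k^{-1}\U(-k)(J^k)^T\U(0)^Te_1 .
\]
Then $E|\g_k|^2=\gamma_k^{-1}$ is summable, so $\|\varphi\|_*<\infty$. We claim that
\begin{equation}
\label{eq:explicit}
\varphi(w)=2^{-|w|}\bA_w^Te_1 .
\end{equation}
This is clear for $w=\epsilon$. Let $|w|=k\ge1$ and put $\U_l=\U(l-k)$ for
$0\le l\le k$. These matrices are independent and have zero mean. Distinct entries of
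one matrix are uncorrelated, and each entry has variance $1/2$.

Suppose that $w$ contains the letter of the constant component, for the first time in
position $l$. Then $\U_{l-1}$ occurs exactly once in $\p_w(-1)\g_k$. So both sides of
\eqref{eq:explicit} vanish.

Otherwise $w=(i_1,j_1)\cdots(i_k,j_k)$, and the $j$th entry of $\gamma_k\varphi(w)$ is
\[
E\Big[\big(\U_0(J^k)^T\U_k^T\big)_{j1}\prod_{l=1}^k
\big(\U_lJ\U_{l-1}^T\big)_{i_lj_l}\Big].
\]
Each $\U_l$ occurs exactly twice. The expectation vanishes unless $j=j_1$, $i_k=1$ and
$i_l=j_{l+1}$ for all $l<k$. In that case it equals
$2^{-k-1}\tr(J^k(J^k)^T)=2^{-k}\gamma_k$. This proves \eqref{eq:explicit}.

Since $\sum_\sigma\bA_\sigma\bA_\sigma^T=2I$, the map \eqref{eq:explicit} satisfies
\eqref{eq:rec}. Moreover, $D=0$ and $\varphi(\epsilon)=e_1$. So $\varphi$ is a nonzero
witness, and by Lemma~\ref{lem:dual} the system is not in innovation form.
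\end{pf}

\end{document}
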